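# An All-or-Nothing Offline Budget for Gaussian Process Bandits with Paired Auxiliary Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in costly evaluations slows Bayesian optimization. If each evaluation comes with a cheap auxiliary observation, and the two errors have correlation $\rho$, part of the noise can be removed once the auxiliary mean has been learned offline. For Matérn kernels, Huang et al. (2026) showed that an offline sample size $N$ roughly equal to the horizon $T$ retains this gain in their regret bound. We determine the exact gain for objectives with a nondegenerate interior maximum, and we find a different budget. Let $\beta>2$ be the larger of the smoothness orders of the two means, and let $N^\star=T^{(2\beta+d)/(4\beta-4)}$. If $N\ll N^\star$, the minimax regret is $(1+o(1))\,d\sigma_Y\sqrt T$, just as without auxiliary data. If $N\gg N^\star$, it is smaller by exactly the factor $\sqrt{1-\rho^2}$. For an auxiliary mean drawn from a Gaussian process with a smoother kernel, we compute the whole transition curve. We also show that correction can be harmful below the threshold. For the Matérn-$5/2$ kernel in two dimensions, $N^\star=T^{7/6}$. At $N=T$, the stabilized method of Huang et al. has worst-case regret $\Omega(T^{4/7})$ on these objectives, whichever acquisition rule it uses.

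## 1 Introduction

Gaussian process (GP) bandits model the sequential optimization of an unknown function from expensive, noisy evaluations. Their regret grows with the noise level, so variance reduction is a natural way to improve them.

Huang, Feng, Zhu and Hua [7] reduce variance through paired observations. Each costly outcome arrives with a correlated auxiliary measurement whose mean is estimated from $N$ offline records. Their method, AI-GPB, subtracts a multiple of the centered measurement and runs GP-UCB. They prove that $N=\widetilde\Omega(T)$ preserves the leading term of their Matérn regret bound.

Two questions remain. First, a smaller upper bound does not show that the best achievable regret is smaller. Second, worst-case Matérn rates come from nearly flat objectives, on which online queries spread over the domain as the offline records do. Near an ordinary peak, online queries concentrate where few records lie. The optimal regret is then of order $\sqrt T$ with or without auxiliary data, so the value of a fixed correlation can be seen only in the leading constant.

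We compute this constant by proving a lower bound for all policies and constructing a policy that attains it. Our contributions are the following.

**A sharp offline budget.** Below $N^\star$, auxiliary observations have no first-order value, however strong the fixed correlation. Above $N^\star$, they are worth as much as if the auxiliary mean were known. The budget is superlinear in $T$ exactly when $\beta<2+d/2$. It is set by the smoother of the two means, so the auxiliary mean may have arbitrarily low smoothness.

**The transition curve.** For a GP auxiliary mean and $N\asymp N^\star$, we express the exact constant through the eigenvalues of the Hessian at the maximum. Directions of high curvature benefit first.

**A limit on frozen correction.** Fixing a nonzero coefficient early, and then using only corrected outcomes, costs at least a constant times $TN^{-(2\beta-2)/(2\beta+d)}$. When $N$ is polynomially below $N^\star$, this is polynomially worse than discarding the auxiliary data.

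## 2 Related Work

Our results combine control variates with sharp asymptotics for smooth bandits. We discuss both lines of work, then offline data and the techniques we borrow.

**Control variates in bandits.** Control variates [11] were brought to finite-arm and parametric bandits in [17, 18]. Ji et al. [9] learn the auxiliary means offline. For finitely many arms, they attain the optimal logarithmic constant with polylogarithmically many records. Their lower bound does not depend on the offline sample size. We use the continuous model of Huang et al. [7], who prove upper bounds only. Chen and Tong [4] study a different model, in which the two mean functions are correlated.

**Regret near a smooth maximum.** The worst-case Matérn regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms; see [13, 10]. With a nondegenerate maximum, the order is $\sqrt T$ [5, 15], and similar rates hold for GP sample paths [12, 8]. A recent preprint [19] obtains a sharp local $\sqrt T$ constant in a parametric model, attained by an initial burst of probes followed by commitment. Our constant without auxiliary data comes from the same balance between probing and commitment, and we do not claim that mechanism as new. Our contribution is the dependence on the correlation and on the nonparametric offline sample.

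**Bandits with offline data.** Bu et al. [3] find phase transitions in the offline sample size for linear-demand pricing. Sentenac et al. [14] give minimax rates for finitely many arms. Both observe the reward itself offline and determine the regret up to logarithms. The transition studied here is invisible at that resolution.

**Borrowed techniques.** Our shrinkage weight is the one used in double sampling and prediction-powered inference [2, 9]. The policy uses Kiefer–Wolfowitz differences, a one-step Newton correction and local polynomials [16]. The lower bound follows the Gaussian-prior approach to local asymptotic minimax theory [6].

## 3 Problem Setup

### 3.1 Observations and Regret

Let $\mathcal X=[0,1]^d$. The objective is $f$ and the auxiliary mean is $g$. The offline data are
$$Z_i^{\rm off}=g(x_i^{\rm off})+\varepsilon_i^{\rm off},\qquad i=1,\dots,N,$$
at distinct fixed locations, with independent $\mathcal N(0,\sigma_Z^2)$ errors. At round $t$, a policy chooses $x_t\in\mathcal X$ and observes
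$$Y_t=f(x_t)+\varepsilon_t^Y,\qquad Z_t=g(x_t)+\varepsilon_t^Z .$$
The error pair is independent of the past and has law $\mathcal N(0,\Sigma)$, with variances $\sigma_Y^2,\sigma_Z^2>0$ and correlation $\rho\in(-1,1)$. The usual control-variate coefficient is $\lambda=\rho\sigma_Y/\sigma_Z$.

Policies know $T$ and may be randomized. The cumulative regret is
$$R_T=\sum_{t=1}^T\Bigl(\max_{\mathcal X}f-f(x_t)\Bigr).$$
All limits are taken as $T\to\infty$, with $N=N_T$ and everything else fixed.

### 3.2 Function Spaces

The Matérn kernel of smoothness $s>0$ has spectral density $S_s(\omega)=A_s(\kappa_s^2+|\omega|^2)^{-s-d/2}$. Its RKHS $\mathcal H_s$ has norm
$$\|F\|_s^2=(2\pi)^{-d}\int|\widetilde F(\omega)|^2/S_s(\omega)\,d\omega,$$
where $\widetilde F$ is the Fourier transform. We define functions on $\mathbb R^d$. Their restrictions form the RKHS on $\mathcal X$.

### 3.3 Standing Assumptions

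**Assumption 1 (Objective class).** The class $\mathcal C_f$ is a nonempty, bounded, open subset of $\mathcal H_\nu$, where $\nu>2$. There is $c_0>0$ such that each $f\in\mathcal C_f$ has a maximizer $x^\star$ at distance at least $c_0$ from the boundary of $\mathcal X$, and
$$f(x^\star)-f(x)\ge c_0|x-x^\star|^2,\qquad x\in\mathcal X .$$

Since $\mathcal H_\nu$ embeds in $C^2$, any small enough ball around a function with a unique, interior, nondegenerate maximum qualifies. Concavity is not required. We write $h_1(f),\dots,h_d(f)$ for the eigenvalues of $-\nabla^2f(x^\star)$.

**Assumption 2 (Auxiliary class).** The class $\mathcal C_g$ is a nonempty, bounded, open subset of $\mathcal H_s$, where $s>0$.

**Assumption 3 (Offline design).** There are $c_1,C_1>0$ such that each ball of radius $b\le1$ centered in $\mathcal X$ contains between $c_1Nb^d-1$ and $C_1(Nb^d+1)$ offline locations.

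The Matérn analysis in [7] takes $s=\nu$ and a quasi-uniform design, which satisfies Assumption 3. We study the minimax regret
$$\mathcal R_T=\inf_{\text{policies}}\ \sup_{f\in\mathcal C_f,\ g\in\mathcal C_g}\mathbb E R_T .$$

## 4 Method

### 4.1 The Cost of Learning a Slope

An informal calculation motivates the policy. In a direction of curvature $h$, making $n$ queries at distance $r$ on each side of the maximum costs $nhr^2$. Write this cost as $\frac12\sigma_Yu\sqrt T$. Suppose the offline data estimate the slope of $g$ as well as these probes would at $u=p$. Correcting with coefficient $\alpha\lambda$ then estimates the slope of $f$ with variance
$$\frac{\sigma_Yh}{\sqrt T}\left\{\frac{1-\rho^2}{u}+\rho^2\left(\frac{(1-\alpha)^2}{u}+\frac{\alpha^2}{p}\right)\right\}.\tag{1}$$
The best weight is $\alpha=p/(u+p)$. Committing to the resulting Newton step costs $T/(2h)$ times the variance. The smallest total cost is therefore $\sigma_Y\sqrt T\,\Phi_\rho(p)$, where
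$$\Phi_\rho(p)=\frac12\min_{u>0}\left\{u+\frac{1-\rho^2}{u}+\frac{\rho^2}{u+p}\right\},\qquad p\in[0,\infty].\tag{2}$$

This function is nonincreasing, with $\Phi_\rho(0)=1$ and $\Phi_\rho(\infty)=\sqrt{1-\rho^2}$. It is $\frac12$-Lipschitz, because a decrease in $p$ can be offset by an equal increase in $u$. The first-order condition places the minimizer in $[\sqrt{1-\rho^2},1]$.

### 4.2 Probe and Commit

Set
$$L=\log T,\qquad w=T^{-1/(4\nu-4)},\qquad r=w/\ell,$$
where $\ell\to\infty$ and $\ell\le L$. We take $\ell=L$ unless stated otherwise. Note that $w^{\nu-1}=T^{-1/4}$, and that $T^{1/4}w$ grows polynomially because $\nu>2$.

An *offline rule* takes a center $\hat x$ and a unit vector $e_j$. It chooses nonempty finite sets $\Pi_j^\pm$ within distance $r/\ell$ of $\hat x\pm re_j$, without looking at the offline responses. It then returns an offline estimate $\hat\gamma_j$ of $D_jg$, where
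$$D_jF=\frac{\text{mean of }F\text{ on }\Pi_j^+\ -\ \text{mean of }F\text{ on }\Pi_j^-}{2r}.$$

**Algorithm 1 (Probe and commit).** The inputs are $T$, $\nu$, $\ell$, an offline rule and a precision $\theta\in[0,\infty]$.

1. **Localization.** Start with $z$ at the center of $\mathcal X$ and $b=1$. While $b>w/4$, do the following.
   - Cover $\mathcal X\cap(z+[-b,b]^d)$ by a grid of $O(L^{2d})$ points with mesh at most $b/L^2$.
   - Query each point $\lceil L^{10}b^{-4}\rceil$ times.
   - Move $z$ to the point with the largest mean of $Y$, and divide $b$ by $L$.

2. **Pilot.** Let $Q=z+[-w,w]^d$, and take its equispaced tensor grid with $\lfloor\nu\rfloor+1$ nodes per axis.
   - Query each node $n_0=\lceil\sqrt T/(\ell w^2)\rceil$ times.
   - Let $\hat f$ be the tensor-product polynomial interpolating the means of $Y$. Let $\hat x$ maximize $\hat f$ on $Q$.
   - Let $(\hat h_j,e_j)$ be the orthonormal eigenpairs of $\hat H=-\nabla^2\hat f(\hat x)$.
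   - Compute $\hat\sigma_Y,\hat\rho,\hat\lambda$ from the sample covariance $\hat\Sigma$ at one node.

3. **Probing.** For each $j$, put $p_j=\theta\hat h_j$. Let $u_j$ be the minimizer in (2) at $(\hat\rho,p_j)$, and let $\alpha_j=p_j/(u_j+p_j)$, which equals $1$ if $\theta=\infty$.
   - Query $n_j=\lceil\hat\sigma_Yu_j\sqrt T/(2\hat h_jr^2)\rceil$ independent uniform points from each of $\Pi_j^+$ and $\Pi_j^-$.
   - Form the empirical versions $D_j^Y$ and $D_j^Z$ of $D_j$ from $Y_t-\hat f(x_t)$ and from $Z_t$.
   - Set $\hat v_j=D_j^Y-\alpha_j\hat\lambda(D_j^Z-\hat\gamma_j)$.

4. **Commitment.** Project $\hat x+\sum_j\hat v_je_j/\hat h_j$ onto $Q$ in the norm $|y|_{\hat H}=(y^\top\hat Hy)^{1/2}$. Query this point until round $T$.

If an instruction is undefined or leaves $\mathcal X$, the policy queries an arbitrary point from then on.

## 5 Theoretical Analysis

We first bound the regret of Algorithm 1. We then show that the bound cannot be improved and compare it with frozen correction. The theorems are proved in Appendix A.

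### 5.1 Regret of the Policy

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds. Either let $g$ range over a bounded subset of $\mathcal H_s$, or let $g$ be random and independent of the errors and let the sets $\Pi_j^\pm$ be singletons. If $\theta>0$, suppose that
$$\mathbb E(\hat\gamma_j-D_jg)^2\le T^{-1/2}\left(\frac{\sigma_Z^2}{\sigma_Y\theta}+o(1)\right).\tag{3}$$
Here (3) must hold uniformly over the instances, all fixed unit vectors, and all fixed centers at distance at least $c_0/2$ from the boundary. Then, uniformly over the instances,
$$\mathbb ER_T\le\sigma_Y\sqrt T\left(\sum_{j=1}^d\Phi_\rho(\theta h_j(f))+o(1)\right).$$

### 5.2 Offline Threshold

**Theorem 2 (All or nothing).** Suppose Assumptions 1–3 hold. Let $\beta=\max\{\nu,s\}$ and $N^\star=T^{(2\beta+d)/(4\beta-4)}$. Then
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}=
\begin{cases}
d\,\sigma_Y, & N/N^\star\to0,\\[2pt]
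d\,\sigma_Y\sqrt{1-\rho^2}, & N/N^\star\to\infty.
\end{cases}$$
Algorithm 1 attains both limits without knowing $\Sigma$, $\mathcal C_f$ or $\mathcal C_g$. In the first case it ignores all auxiliary observations.

The limits do not depend on the curvature or on the sizes of the classes. In particular, the lower bounds hold in every neighborhood of every admissible pair $(f,g)$.

At $N=N^\star$, offline slopes reach accuracy $T^{-1/4}$. When $g$ is rougher than $f$, the policy probes at the offline locations themselves, and the roughness cancels. The full gain therefore needs no polynomial rate for $\|\hat g_N-g\|_\infty$, the quantity that controls the analysis in [7].

The lower bound splits the regret into the spread of the queries and the error of their average. An unknown intercept ensures that only the spread is informative about the slope. This makes the trade-off in (2) binding for adaptive policies as well.

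### 5.3 Critical Window

Now let $g$ be a centered GP with spectral density $S_s$. Let the offline design be the grid $\{1/n,\dots,1\}^d$, with $N=n^d$. Define
$$v_N=(2\pi)^{-d}\int_{\mathbb R^d}\frac{\omega_1^2\,d\omega}{A_s^{-1}|\omega|^{2s+d}+N\sigma_Z^{-2}},$$
which is a constant multiple of $N^{-(2s-2)/(2s+d)}$.

**Theorem 3 (Transition curve).** Suppose Assumption 1 holds, $s>\nu$, and $\sigma_Z^2/(\sigma_Yv_N\sqrt T)\to\theta\in(0,\infty)$. Then, with the expectation also taken over $g$,
$$\lim_{T\to\infty}\frac1{\sqrt T}\inf_{\text{policies}}\ \sup_{f\in\mathcal C_f}\mathbb ER_T
=\sigma_Y\sup_{f\in\mathcal C_f}\sum_{j=1}^d\Phi_\rho(\theta h_j(f)).$$

The condition on $\theta$ says that $N/N^\star$ has a positive finite limit. In this window, the attaining policy uses a different correction weight in each eigendirection. For example, if $\rho^2=0.8$ and $\theta h_j=3/2$, then $u_j\to1/2$, $\alpha_j\to3/4$ and $\Phi_\rho=0.65$. The endpoint values are $1$ and about $0.447$.

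### 5.4 Frozen Correction

Call a policy *frozen at round $m$* if it then fixes a number $\hat\lambda$ and uses each later pair only through $Y_t-\hat\lambda Z_t$. It may use the offline data and the first $m$ pairs in any way. In particular, it may recenter by any offline estimate $\hat g_N$.

**Theorem 4 (Cost of freezing).** Suppose Assumptions 1–3 hold, $N\to\infty$, and $m\le\min\{T/2,\,N^{2\beta/(2\beta+d)}\}$. Fix $\lambda_0>0$. There is $c>0$ such that the following holds for large $T$. If a policy is frozen at round $m$ and has $\mathbb P(|\hat\lambda|\ge\lambda_0)\ge1/2$ throughout $\mathcal C_f\times\mathcal C_g$, then
$$\sup_{\mathcal C_f\times\mathcal C_g}\mathbb ER_T\ \ge\ c\,TN^{-\frac{2\beta-2}{2\beta+d}}
=c\sqrt T\left(\frac{N^\star}{N}\right)^{\frac{2\beta-2}{2\beta+d}}.$$

### 5.5 Kernel-Specific Rates

The stabilized AI-GPB of [7] is frozen at $m=\lceil\sqrt T\rceil$. Corollary 1 of [7] states that, if $\|\hat g_N-g\|_\infty\le e$, then at any fixed confidence level
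$$|\hat\lambda-\lambda|\le C_e\sqrt{(\log T)/m}+C(e+e^2).$$
The constants depend on the instance only through $\Sigma$ and the norm bound on $f$. Hence the condition on $\hat\lambda$ in Theorem 4 holds with $\lambda_0=|\lambda|/2$ when $\rho\ne0$ and $\hat g_N$ is consistent. Substitution in Theorems 2 and 4 gives the following result.

**Corollary 1 (Matérn-$5/2$).** Suppose Assumptions 1–3 hold with $\nu=s=5/2$, $d\in\{2,3,4\}$ and $N=\widetilde\Theta(T)$. Then $\mathcal R_T\sim d\sigma_Y\sqrt T$ for every $\rho$.

Suppose also that $\rho\neq0$ and that $\|\hat g_N-g\|_\infty\to0$ in probability, uniformly over $\mathcal C_g$. Then stabilized AI-GPB, with any acquisition rule, has worst-case expected regret $\widetilde\Omega(T^{(d+2)/(d+5)})$ on $\mathcal C_f\times\mathcal C_g$.

| $d$ | Threshold $N^\star$ | Optimal regret at $N=T$ | Stabilized AI-GPB at $N=T$ |
|---|---|---|---|
| 2 | $T^{7/6}$ | $\sim2\sigma_Y\sqrt T$ | $\Omega(T^{4/7})$ |
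| 3 | $T^{4/3}$ | $\sim3\sigma_Y\sqrt T$ | $\Omega(T^{5/8})$ |
| 4 | $T^{3/2}$ | $\sim4\sigma_Y\sqrt T$ | $\Omega(T^{2/3})$ |

These results are consistent with the upper bounds of [7]. For $d=2$, their leading term has order $T^{11/14}$, which is large enough to hide both effects.

## 6 Conclusion

We determined the first-order value of paired auxiliary observations near a nondegenerate maximum. The gain is zero below $N^\star$ and complete above it, and a frozen correction below $N^\star$ can worsen the regret exponent.

The results are asymptotic and assume a known horizon. They do not cover tied maxima, boundary maxima or $\nu\le2$. The constant at $N\asymp N^\star$ is determined only in the setting of Theorem 3. Theorem 4 applies to the stabilized method analyzed in [7], but not to the variant that keeps updating its coefficient.

## Appendix A. Proofs for Theoretical Analysis

### A.1 Proof Setup

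The constants $c,C>0$ may change between lines. They do not depend on $T$, $N$ or the instance within the classes. Throughout, $T$ is large.

**Lemma 1 (Approximation and scaling).** Let $s>0$ be arbitrary.

(i) If $F\in\mathcal H_s$, $z\in\mathbb R^d$ and $b\le1$, there is a polynomial $\pi$ of degree at most $\lfloor s\rfloor$ such that
$$|\nabla^j(F-\pi)|\le C\|F\|_s\,b^{s-j}\quad\text{on }z+[-b,b]^d$$
for all integers $0\le j<s$. These derivatives of $F$ are bounded and Hölder continuous, uniformly on bounded subsets of $\mathcal H_s$.

(ii) For fixed $F\in C_c^\infty$, as $b\to0$,
$$b^{2s}\|F(\cdot/b)\|_s^2\to A_s^{-1}(2\pi)^{-d}\int|\widetilde F|^2|\omega|^{2s+d}\,d\omega .$$

*Proof.* Split $\widetilde F$ at $|\omega|=1/b$. By Cauchy–Schwarz, the $j$th derivatives of the high-frequency part are at most
$$C\|F\|_s\Bigl(\int_{|\omega|>1/b}|\omega|^{2j-2s-d}\,d\omega\Bigr)^{1/2}\le C\|F\|_sb^{s-j}.$$
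In the same way, the derivatives of order $k=\lfloor s\rfloor+1$ of the low-frequency part are at most $C\|F\|_sb^{s-k}$. Take $\pi$ to be the Taylor polynomial of that part at $z$. Boundedness and Hölder continuity follow from $\int|\omega|^t|\widetilde F|\le C_t\|F\|_s$ for $0\le t<s$. Part (ii) follows from a change of variables and dominated convergence. ∎

In particular, $f(x^\star)-f(x)\le C|x-x^\star|^2$ and $c\le h_j(f)\le C$ on $\mathcal C_f$.

### A.2 Proof of Theorem 1

**Localization.** At a stage of radius $b$, each sample mean is within $b^2/L^4$ of its expectation, except with probability $2e^{-L^2/(2\sigma_Y^2)}$. There are $O(L^{2d+1})$ such means. They are therefore all accurate with probability $1-o(1/T)$.

On this event, suppose that $\|z-x^\star\|_\infty\le b$. Some grid point then has gap at most $Cb^2/L^4$, and so does the selected point. By Assumption 1, the selected point is within $Cb/L^2\le b/L$ of $x^\star$. By induction, Step 1 ends with $\|z-x^\star\|_\infty\le w/4$. It uses $O(L^{2d+11}w^{-4})=o(T)$ rounds and has regret $O(L^{2d+11}w^{-2})=o(\sqrt T)$.

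**Pilot.** Step 2 uses $O(n_0)=o(T)$ rounds and has regret $O(n_0w^2)=o(\sqrt T)$. Define
$$\mathcal E=\sup_Q\bigl(|\nabla(f-\hat f)|+w\|\nabla^2(f-\hat f)\|\bigr).$$
Let $\Xi$ be the largest absolute standardized error of the node means. It is the maximum of a fixed number of absolute standard normal variables. Interpolation reproduces the polynomial in Lemma 1(i). After rescaling $Q$, equivalence of norms on polynomials gives
$$\mathcal E\le C\Bigl(w^{\nu-1}+\frac{\Xi}{w\sqrt{n_0}}\Bigr)\le CT^{-1/4}\bigl(1+\sqrt\ell\,\Xi\bigr).\tag{4}$$

Let $\mathcal G$ be the event that localization succeeds, $\Xi\le L$, and $\|\hat\Sigma-\Sigma\|\le T^{-1/8}$. Since $n_0\ge\sqrt T$, we have $\mathbb P(\mathcal G^c)=o(1/T)$. The complement contributes $o(1)$ to the expected regret, so we work on $\mathcal G$.

Because $\hat f(\hat x)\ge\hat f(x^\star)$,
$$c_0|\hat x-x^\star|^2\le(f-\hat f)(x^\star)-(f-\hat f)(\hat x)\le\mathcal E\,|\hat x-x^\star|.$$
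Thus $|\hat x-x^\star|\le C\mathcal E=o(r)$. In particular, $\hat x$ is interior to $Q$, so $\nabla\hat f(\hat x)=0$, and all probes lie in $Q$.

By (4) and Hölder continuity of $\nabla^2f$, we have $\sup_Q\|\hat H+\nabla^2f\|\le T^{-c}$. Taylor's theorem now gives
$$f(x^\star)-f(x)=\bigl(\tfrac12+o(1)\bigr)|x-x^\star|_{\hat H}^2\qquad(x\in Q),\tag{5}$$
$$\nabla f(\hat x)=-\hat H(\hat x-x^\star)+o(T^{-1/4}).\tag{6}$$

**Probing.** We have $n_j\to\infty$ and $n_j=o(T)$. By (5), the probes in direction $j$ cost
$$(1+o(1))\,n_j\hat h_jr^2=\bigl(\tfrac12+o(1)\bigr)\sigma_Yu_j\sqrt T.\tag{7}$$

Let $\mathcal P$ be the sigma-algebra generated by $\hat\Sigma$ and the values of $Y$ in Steps 1–2. It is independent of $g$ and of the offline data, because a sample covariance at one node does not depend on the means. Decompose
$$\hat v_j-e_j^\top\nabla f(\hat x)=B_j+\alpha_j\hat\lambda(\hat\gamma_j-D_jg)+\xi_j,$$
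where $B_j=D_j(f-\hat f)-e_j^\top\nabla(f-\hat f)(\hat x)$ and $\xi_j$ is the sampling error of Step 3.

Moving the probes to $\hat x\pm re_j$ changes $D_j(f-\hat f)$ by at most $\mathcal E/\ell$. The remaining difference quotient is within $r\mathcal E/w=\mathcal E/\ell$ of the derivative. Hence $|B_j|\le2\mathcal E/\ell$, and (4) gives $\mathbb E[B_j^2\mathbf 1_{\mathcal G}]=o(T^{-1/2})$.

Given $\mathcal P$, $g$ and the offline data, $\xi_j$ is centered with variance
$$\frac{\sigma_Y^2\{1-\rho^2+\rho^2(1-\alpha_j)^2\}+o(1)}{2n_jr^2}.$$
The $o(1)$ term accounts for $\hat\lambda-\lambda$ and for the oscillation of $f-\hat f$ and $g$ on each probe set. This oscillation is zero for singletons. Otherwise it vanishes by (4) and Lemma 1(i).

We now apply (3), which is not needed when $\theta=0$ because then $\alpha_j=0$. The calculation in (1) gives
$$\mathbb E\Bigl[\bigl(\alpha_j\hat\lambda(\hat\gamma_j-D_jg)+\xi_j\bigr)^2\,\Big|\,\mathcal P\Bigr]
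\le\frac{\sigma_Y\hat h_j}{\sqrt T}\left\{\frac{1-\rho^2}{u_j}+\frac{\rho^2}{u_j+p_j}+o(1)\right\}.\tag{8}$$

**Commitment.** The projection does not increase the $\hat H$-distance to $x^\star\in Q$. By (5) and (6), each remaining round costs at most
$$\bigl(\tfrac12+o(1)\bigr)\sum_j\hat h_j^{-1}\bigl(\hat v_j-e_j^\top\nabla f(\hat x)+o(T^{-1/4})\bigr)^2 .$$
Multiply by $T$ and take expectations. By Cauchy–Schwarz, $B_j$ and the remainder contribute $o(\sqrt T)$. By (7) and (8), direction $j$ then costs $\sigma_Y\sqrt T/2$ times the expression in braces in (2) at $(u_j,p_j)$, up to $o(\sqrt T)$.

On $\mathcal G$, the $u_j$ are bounded away from zero, $\hat\rho\to\rho$, and the ordered eigenvalues $\hat h_j$ converge to the $h_j(f)$, all uniformly. This proves the theorem. ∎

### A.3 A Bayesian Lower Bound

Dividing $Y$ by $\sigma_Y$ and $Z$ by $\sigma_Z$ preserves the assumptions and the products $\theta h_j$. It divides the regret by $\sigma_Y$. We therefore take $\sigma_Y=\sigma_Z=1$ in all lower bounds.

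Fix $f_0\in\mathcal C_f$ with maximizer $x_0$, and let $H=-\nabla^2f_0(x_0)$. A *profile* is a smooth, compactly supported map $\Psi:\mathbb R^d\to\mathbb R^d$ of the form $\Psi(y)=q(|y|)y$, where $q$ is continuous, $q(0)=1$ and $|q|\le1$.

Fix a profile. Also fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on a centered ball containing the support of $\Psi$. For widths $b\to0$, define
$$\phi(x)=bH^{1/2}\Psi\Bigl(\frac{x-x_0}{b}\Bigr),\qquad \chi_b(x)=\chi\Bigl(\frac{x-x_0}{b}\Bigr).$$
The hard instances have the form
$$f=f_0+a_0\chi_b+a^\top\phi,\qquad g=g_0+a_0'\chi_b+a'^\top\phi.\tag{9}$$
For every smoothness order $t>0$, Lemma 1(ii) gives
$$\|\chi_b\|_t=O(b^{-t}),\qquad\|\phi_j\|_t=O(b^{1-t}).\tag{10}$$

**Lemma 2 (Reduction to quadratic loss).** If $|a|=o(b)$ and $|a_0|=o(b^2)$, then, uniformly in $x\in\mathcal X$,
$$\max_{\mathcal X}f-f(x)\ge\bigl(\tfrac12-o(1)\bigr)|\phi(x)-a|^2-o(1)|a|^2 .$$

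*Proof.* Put $\Delta(x)=f_0(x_0)-f_0(x)$ and $y=x_0+H^{-1/2}a\in\mathcal X$. Then $\chi_b(y)=1$, $\phi(y)=(1+o(1))a$ and $\Delta(y)=(\frac12+o(1))|a|^2$. Also,
$$f(y)-f(x)=\Delta(x)-\Delta(y)+a^\top(\phi(y)-\phi(x))+a_0(1-\chi_b(x)).$$
Where $\chi_b(x)\ne1$, we have $\Delta(x)\ge cb^2$. The last term is therefore $o(1)\Delta(x)$.

Next, $\Delta(x)\ge(\frac12-o(1))|\phi(x)|^2$. On the support of $\phi$, this follows from Taylor's theorem and $|q|\le1$. Elsewhere it is trivial. Hence
$$f(y)-f(x)\ge\tfrac12|\phi(x)-a|^2-o(1)\bigl(|\phi(x)|^2+|a|^2\bigr).$$
Finally, use $|\phi|^2\le2|\phi-a|^2+2|a|^2$. ∎

We now make the coefficients in (9) random. Let $\mathcal F_0$ contain $g_0$, the offline data and the policy's random seed. Let $\mathcal F_t$ also contain the first $t$ pairs.

**Lemma 3 (Sharp Bayes bound).** Fix $\epsilon>0$ and a matrix $P\succeq0$ with eigenvalues $p_1,\dots,p_d$. Suppose that $T^{1/4}b\to\infty$, $a\sim\mathcal N(0,\epsilon^{-1}T^{-1/2}I)$ and $a_0=o_{\mathbb P}(b^2)$. Suppose also that, given $\mathcal F_0$, the vector $(a_0,a,a_0',a')$ is Gaussian with precision matrix at most
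$$\operatorname{diag}\bigl(\tau,\ \epsilon\sqrt T\,I,\ \tau,\ \sqrt T\,P\bigr),\qquad 0<\tau=o(T).\tag{11}$$
Then, for all policies and all events $E_T$ with $\mathbb P(E_T)\to1$,
$$\liminf T^{-1/2}\,\mathbb E[R_T\mathbf 1_{E_T}]\ge\sum_j\Phi_\rho(p_j)-d\epsilon .$$

*Proof.* **The loss.** Define
$$\bar\phi=\frac1T\sum_t\phi(x_t),\qquad G=\sum_t(\phi(x_t)-\bar\phi)(\phi(x_t)-\bar\phi)^\top,$$
and
$$\Lambda=\frac1{2\sqrt T}\sum_t|\phi(x_t)-a|^2=\frac12\Bigl(T^{-1/2}\operatorname{tr}G+\sqrt T\,|\bar\phi-a|^2\Bigr).$$
The variables $\sqrt T|a|^2$ are tight. By Lemma 2, with probability tending to one, $R_T/\sqrt T\ge(1-o(1))\Lambda-o_{\mathbb P}(1)$. Thus, for each fixed $K\ge2d$,
$$T^{-1/2}\,\mathbb E[R_T\mathbf 1_{E_T}]\ge\mathbb E[\Lambda\wedge K]-o(1).\tag{12}$$

**The posterior.** Each query is a function of the past, so the query rule contributes no factor to the likelihood. Given $\mathcal F_T$, the coefficients are therefore Gaussian. Their precision has increased by $\Sigma^{-1}\otimes\sum_tz_tz_t^\top$, where $z_t=(\chi_b(x_t),\phi(x_t))$.

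Put $\bar z_t=(1,\phi(x_t))$. Since $\chi_b\phi=\phi$ and $\chi_b^2\le1$, we have $z_tz_t^\top\preceq\bar z_t\bar z_t^\top$. Since $\Sigma$ has unit diagonal, $I_2\preceq2\Sigma^{-1}$ and $\operatorname{diag}(1,0)\preceq\Sigma^{-1}$. By (11), the posterior precision is at most
$$\Sigma^{-1}\otimes M+\operatorname{diag}(0,1)\otimes M',$$
where
$$M=\sum_t\bar z_t\bar z_t^\top+\operatorname{diag}(2\tau,\epsilon\sqrt T I),\qquad M'=\operatorname{diag}(0,\sqrt TP).$$
Write $\vartheta=(a_0,a)$ and $\vartheta'=(a_0',a')$. The quadratic form of this upper bound is
$$\frac{(\vartheta-\rho\vartheta')^\top M(\vartheta-\rho\vartheta')}{1-\rho^2}+\vartheta'^\top(M+M')\vartheta' .$$
Inverting it gives
$$\operatorname{Cov}(\vartheta\mid\mathcal F_T)\succeq(1-\rho^2)M^{-1}+\rho^2(M+M')^{-1}.$$

The Schur complement of the first diagonal entry of $M$ is
$$G+\epsilon\sqrt TI+\frac{2\tau T}{T+2\tau}\,\bar\phi\bar\phi^\top .$$
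For $M+M'$, it is this matrix plus $\sqrt TP$. Define the $\mathcal F_T$-measurable event $\mathcal B=\{2\tau|\bar\phi|^2\le\epsilon\sqrt T\}$, and put $U=T^{-1/2}G+2\epsilon I$. On $\mathcal B$, we obtain
$$\sqrt T\operatorname{Cov}(a\mid\mathcal F_T)\succeq V:=(1-\rho^2)U^{-1}+\rho^2(U+P)^{-1}.$$

**The trade-off.** Anderson's inequality [1] says that translating a centered Gaussian vector cannot increase the probability that it lies in a centered ball. By conditioning, the same holds when an independent Gaussian vector is added. Hence, on $\mathcal B$,
$$\mathbb E[\Lambda\wedge K\mid\mathcal F_T]\ge\mathbb E_\zeta\Bigl[\bigl(\tfrac12\operatorname{tr}U-d\epsilon+\tfrac12\zeta^\top V\zeta\bigr)\wedge K\Bigr],\tag{13}$$
where $\zeta\sim\mathcal N(0,I)$.

Every positive definite matrix $X$ satisfies $(X^{-1})_{jj}\ge1/X_{jj}$. In an eigenbasis of $P$, this gives
$$\tfrac12\operatorname{tr}(U+V)\ge\frac12\sum_j\Bigl\{U_{jj}+\frac{1-\rho^2}{U_{jj}}+\frac{\rho^2}{U_{jj}+p_j}\Bigr\}\ge\sum_j\Phi_\rho(p_j).$$

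It remains to account for the truncation. If $\frac12\operatorname{tr}U-d\epsilon\ge K/2$, the right side of (13) is at least $d\ge\sum_j\Phi_\rho(p_j)$. Otherwise, since $V\preceq I/(2\epsilon)$, truncation removes at most
$$\iota_K=\mathbb E\bigl(|\zeta|^2/(4\epsilon)-K/2\bigr)_+ .$$
Outside $\mathcal B$, we have $\sqrt T|\bar\phi|^2>\epsilon T/(2\tau)\to\infty$. There, tightness of $\sqrt T|a|^2$ gives $\Lambda\ge K$ except on an event of vanishing probability.

Altogether, $\mathbb E[\Lambda\wedge K]\ge\sum_j\Phi_\rho(p_j)-d\epsilon-\iota_K-o(1)$. Combine this with (12) and let $K\to\infty$. ∎

### A.4 Proof of Theorem 2

**Lower bound when $N/N^\star\to0$.** Put $w_\beta=T^{-1/(4\beta-4)}$. Then $Nw_\beta^{d+2}=\sqrt T\,N/N^\star$. We can therefore choose $b\to0$ with
$$b/w_\beta\to\infty,\qquad Nb^{d+2}=o(\sqrt T).$$
Since $\beta>2$, we also have $T^{1/4}b\to\infty$. Fix $g_0\in\mathcal C_g$ and any profile, and draw independently
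$$a,a'\sim\mathcal N(0,\epsilon^{-1}T^{-1/2}I),\qquad a_0,a_0'\sim\mathcal N(0,b^2T^{-1/2}).\tag{14}$$
Then $a_0=o_{\mathbb P}(b^2)$. By (10), both perturbations in (9) have $\mathcal H_\beta$-norm
$$O_{\mathbb P}(T^{-1/4}b^{1-\beta})=O_{\mathbb P}\bigl((w_\beta/b)^{\beta-1}\bigr)=o_{\mathbb P}(1).$$
This norm dominates those of $\mathcal H_\nu$ and $\mathcal H_s$ up to constants. Hence $E_T=\{f\in\mathcal C_f,\ g\in\mathcal C_g\}$ has probability tending to one.

By Assumption 3, the offline data increase the precision of $(a_0',a')$ by at most
$$C(Nb^d+1)\operatorname{diag}(1,b^2I)=o(\sqrt T)\operatorname{diag}(b^{-2},I).$$
So (11) holds with $\tau=2\sqrt T/b^2$ and $P=2\epsilon I$. Since $\mathcal R_T\ge\inf\mathbb E[R_T\mathbf 1_{E_T}]$, Lemma 3 gives
$$\liminf\mathcal R_T/\sqrt T\ge d\,\Phi_\rho(2\epsilon)-d\epsilon .$$
Let $\epsilon\to0$.

**Lower bound for every $N$.** Fix a known $g=g_0$. Consider a learner who observes only $f(x_t)$ plus Gaussian noise of variance $\sigma_Y^2(1-\rho^2)$. This learner can simulate the offline data and $\varepsilon_t^Z$. Adding $\lambda\varepsilon_t^Z$ to the observation then simulates the full pair.

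Thus $\mathcal R_T$ is at least the minimax regret of the unpaired problem with the smaller variance. The preceding bound, applied with zero correlation and no offline data, gives
$$\liminf\mathcal R_T/\sqrt T\ge d\sigma_Y\sqrt{1-\rho^2}.$$

**Upper bound for every $N$.** Apply Theorem 1 with $\theta=0$ and singleton probe sets. Then $\alpha_j=0$ and $u_j=1$, so the policy does not depend on the auxiliary data. Its constant is $d\sigma_Y$.

**Upper bound when $N/N^\star\to\infty$.** It suffices to verify (3) with $\theta=\infty$.

*Case $s\le\nu$.* Take $\ell=\min\{L,(N/N^\star)^{1/(2d+3)}\}$. Let $\Pi_j^\pm$ consist of all offline locations within $r/\ell=w/\ell^2$ of $\hat x\pm re_j$. By Assumption 3, each set has at least $cNw^d\ell^{-2d}\to\infty$ points.

Let $\hat\gamma_j$ be $D_j$ applied to the offline responses. It is exactly unbiased for $D_jg$, and
$$\operatorname{Var}\hat\gamma_j\le\frac{C\ell^{2d+2}}{Nw^{d+2}}=\frac{C\ell^{2d+2}N^\star}{N\sqrt T}\le\frac{C}{\ell\sqrt T}.$$

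*Case $s>\nu$.* Use the singletons $\hat x\pm re_j$, and put $b=N^{-1/(2s+d)}$. For each $x$ away from the boundary, fit a polynomial of degree $\lfloor s\rfloor$ by least squares to the offline data in $x+[-b,b]^d$. Let $\widehat{\nabla g}(x)$ be its gradient at $x$.

In rescaled coordinates, the Gram matrix has eigenvalues between $cNb^d$ and $CNb^d$. The upper bound follows from Assumption 3. For the lower bound, take small disjoint balls around a fixed unisolvent set. Each ball contains at least $cNb^d$ locations, and any choice of one point from each ball is uniformly unisolvent.

By Lemma 1(i), the gradient estimate has bias $O(b^{s-1})$, and its variance is $O(1/(Nb^{d+2}))$. Its mean squared error is therefore $O(N^{-(2s-2)/(2s+d)})=o(T^{-1/2})$. Set
$$\hat\gamma_j=\frac1{2r}\int_{-r}^re_j^\top\widehat{\nabla g}(\hat x+te_j)\,dt.\tag{15}$$
The same average of $\nabla g$ equals $D_jg$, so Jensen's inequality gives (3). ∎

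### A.5 Proof of Theorem 3

Normalize $\sigma_Y=\sigma_Z=1$, and define
$$b=(A_sN)^{-1/(2s+d)},\qquad\mu_\star(\omega)=\frac1{1+|\omega|^{2s+d}},\qquad\langle F\rangle=(2\pi)^{-d}\int\omega_1^2F(\omega)\,d\omega .$$
Then $v_N=\langle\mu_\star\rangle/(Nb^{d+2})$, $b^{s-1}\asymp T^{-1/4}$ and $nb\to\infty$.

Fix $\epsilon\in(0,1)$. There is a radial $\mu\in C_c^\infty$ with $0\le\mu\le1$ and $\mu=1$ near zero such that
$$\bigl\langle(1-\mu)^2|\omega|^{-2s-d}+\mu^2\bigr\rangle<(1+\epsilon)\langle\mu_\star\rangle,\qquad
\frac{\langle\mu^2/\mu_\star\rangle}{\langle\mu\rangle^2}<\frac{1+\epsilon}{\langle\mu_\star\rangle}.\tag{16}$$
To construct it, let $\mu=\mu_\star$ on an annulus. Keep $\mu$ between $\mu_\star$ and $1$ in the inner ball, and between $0$ and $\mu_\star$ in the outer region. As the annulus expands, dominated convergence shows that the left sides of (16) tend to $\langle\mu_\star\rangle$ and $1/\langle\mu_\star\rangle$.

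**Upper bound.** Let $W$ be the Schwartz function with Fourier transform $\mu(b\omega)$. Define the approximate Wiener filter
$$\hat g(x)=\frac1N\sum_iW(x-x_i^{\rm off})\,Z_i^{\rm off}.$$
Let $x$ stay a fixed distance from the boundary. Extending the sum to $n^{-1}\mathbb Z^d$, with additional hypothetical observations, changes $\nabla\hat g(x)$ by $O(b^k)$ in $L^2$ for every $k$. We may therefore analyze the infinite sum. By Poisson summation, it maps $e^{i\omega\cdot x}$ to
$$\sum_{\omega'\in2\pi n\mathbb Z^d}\mu(b(\omega+\omega'))\,e^{i(\omega+\omega')\cdot x}.$$
The terms have disjoint supports in $\omega$, because $nb\to\infty$. The error in any unit directional derivative has three parts.

- The smoothing error has variance at most
$$\langle(1-\mu(b\,\cdot))^2S_s\rangle\le\frac{\langle(1-\mu)^2|\omega|^{-2s-d}\rangle}{Nb^{d+2}}.$$
- The terms with $\omega'\ne0$ have total variance at most
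$$Cb^{-d-2}\sum_{\omega'\ne0}|\omega'|^{-2s-d}=O(n^{-2s}v_N).$$
- The observation noise is independent of both. By a Riemann sum and Plancherel's identity, its variance is $(1+o(1))\langle\mu^2\rangle/(Nb^{d+2})$.

By (16), the mean squared error is at most $(1+\epsilon)v_N$, uniformly in $x$ and the direction. Use singleton probe sets and (15) with $\nabla\hat g$. Then (3) holds with $\theta/(1+\epsilon)$ in place of $\theta$. Apply Theorem 1 and let $\epsilon\to0$, using the Lipschitz property of $\Phi_\rho$.

**Lower bound.** Define the Schwartz vector field
$$\Psi^0(y)=\frac{\int\omega\sin(\omega\cdot y)\,\mu(\omega)\,d\omega}{\int\omega_1^2\,\mu(\omega)\,d\omega}.$$
By orthogonal symmetry, $\Psi^0(y)=q(|y|)y$ with $q(0)=1$. Taking the inner product with $y$ and using $|t\sin t|\le t^2$ gives $|q|\le1$. The first component of $\Psi^0$ has Fourier transform $-i\omega_1\mu/\langle\mu\rangle$.

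Multiply $\Psi^0$ by a wide smooth radial cutoff with values in $[0,1]$. The products converge to $\Psi^0$ in every Sobolev norm as the cutoff widens. By (16), we obtain a profile $\Psi$ with
$$J:=(2\pi)^{-d}\int|\widetilde\Psi_1|^2\bigl(1+|\omega|^{2s+d}\bigr)\,d\omega<\frac{1+\epsilon}{\langle\mu_\star\rangle}.$$

Use this profile in (9), with an arbitrary $f_0\in\mathcal C_f$. Draw $(a_0,a)$ as in (14), independently of $g$. Since $s>2$, we have $T^{1/4}b\to\infty$. By (10),
$$\|f-f_0\|_\nu=O_{\mathbb P}(b^{s-\nu})=o_{\mathbb P}(1).$$
This is where $s>\nu$ is used. The event $E_T=\{f\in\mathcal C_f\}$ thus has probability tending to one.

Next, project the GP onto the span of $\chi_b,\phi_1,\dots,\phi_d$ in its RKHS. This writes $g$ in the form (9), where the residual process $g_0$ is independent of $(a_0',a')$. The prior precision of $(a_0',a')$ is the $\mathcal H_s$ Gram matrix of these $d+1$ functions. Given $g_0$, the offline data add their empirical Gram matrix.

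By Lemma 1(ii), Riemann sums and the symmetry of $\Psi$, the resulting diagonal block for $a'$ is
$$Nb^{d+2}\bigl(JH+o(1)\bigr)\preceq(1+\epsilon)\,\theta\sqrt T\,H .$$
The diagonal entry for $a_0'$ is $O(Nb^d)=O(\sqrt T/b^2)=o(T)$. By Cauchy–Schwarz, we can absorb the off-diagonal block by multiplying this entry by $1+1/\epsilon$ and the block for $a'$ by $1+\epsilon$.

Hence (11) holds with $P=(1+\epsilon)^2\theta H$. Lemma 3 gives the lower bound
$$\sum_j\Phi_\rho\bigl((1+\epsilon)^2\theta h_j(f_0)\bigr)-d\epsilon .$$
Let $\epsilon\to0$ and take the supremum over $f_0$. ∎

### A.6 Proof of Theorem 4

Fix $(f_0,g_0)\in\mathcal C_f\times\mathcal C_g$ and a profile. Put $b=N^{-1/(2\beta+d)}$ and $\delta=\epsilon b^{\beta-1}$, where $\epsilon$ is a small constant. Draw independent scalars $a,a'\sim\mathcal N(0,\delta^2)$, and set
$$f=f_0+a\phi_1,\qquad g=g_0+a'\phi_1 .$$
The event $E=\{|a|\le3\delta,\ |a'|\le3\delta\}$ has probability at least $0.99$. By (10), the instance lies in $\mathcal C_f\times\mathcal C_g$ on $E$ if $\epsilon$ is small.

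The offline data and the first $m$ pairs increase the precision of $(a,a')$ by at most
$$C(Nb^{d+2}+mb^2)I\preceq2Cb^{2-2\beta}I\preceq\delta^{-2}I,$$
again for small $\epsilon$. Given $\mathcal F_m$, the pair is therefore Gaussian with covariance at least $\delta^2I/2$.

Now also reveal $a-\hat\lambda a'$. Since $\hat\lambda$ is $\mathcal F_m$-measurable, $a$ remains Gaussian, with variance
$$\min_{u\in\mathbb R}\operatorname{Var}\bigl((1-u)a+u\hat\lambda a'\mid\mathcal F_m\bigr)\ge\frac{\delta^2}{2}\cdot\frac{\hat\lambda^2}{1+\hat\lambda^2}.$$
Every later corrected observation has the form
$$Y_t-\hat\lambda Z_t=(f_0-\hat\lambda g_0)(x_t)+(a-\hat\lambda a')\phi_1(x_t)+\varepsilon_t^Y-\hat\lambda\varepsilon_t^Z .$$
Thus, for $t>m$, the query $x_t$ is conditionally independent of $a$ given the revealed information.

On $\{|\hat\lambda|\ge\lambda_0\}$, the conditional density of $a$ is at most $C/\delta$. There is therefore $c'>0$ for which $|\phi_1(x_t)-a|\le c'\delta$ has conditional probability at most $0.1$. By hypothesis, $\mathbb P(E,\ |\hat\lambda|\ge\lambda_0)\ge0.49$. It follows that
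$$\mathbb P\bigl(E,\ |\phi_1(x_t)-a|>c'\delta\bigr)\ge0.39 .$$

Since $\beta>2$, we have $\delta=o(b)$. On the last event, Lemma 2 shows that round $t$ costs at least $(c'\delta)^2/4$. Summing over the at least $T/2$ rounds after $m$ gives
$$\sup_{\mathcal C_f\times\mathcal C_g}\mathbb ER_T\ge\mathbb E[R_T\mathbf 1_E]\ge cTb^{2\beta-2}=cTN^{-(2\beta-2)/(2\beta+d)}.\qquad∎$$
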